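\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ERM}{\mathrm{ERM}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Minimax Group Fairness by Data Collection Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model serves some group poorly, a common remedy is to collect more data from that group and retrain. We ask whether this remedy suffices for minimax group fairness when training means ordinary empirical risk minimization on everything collected so far, with no example ever reweighted or dropped. Earlier guarantees for adaptive data collection of this kind need convexity, or strong assumptions on how group errors respond to the training mixture. We settle the question for $G$ groups and every loss class of finite pseudo-dimension $d$.

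We first show that the natural rule, which always samples the currently worst-off group, can fail. Its worst-case approximation factor is exactly $G-1$, even if its late models are mixed optimally. We then give a different rule, which reads one bit about each trained model. A model drawn uniformly from its run is within $\epsilon$ of the minimax error after $\tilde O((d+G)/\epsilon^2)$ samples. This is optimal up to logarithmic factors, even among learners that may reweight their data freely. The analysis reverses time in the sampling process, and it uses a variant of exponential weights that charges a group whenever its sampling probability reaches a new level.
\end{abstract}

\section{Introduction}

Most algorithms for fair learning change the way a model is trained. They add constraints, reweight examples, or solve a game against an auditor. An organization may have none of these options. Consider a company whose speech recognizer does poorly on one regional accent. Its training pipeline is shared by many products, and it simply fits the best model it can to the whole corpus. The team responsible for fairness controls only which speakers are recorded next. The obvious plan is to record speakers with the neglected accent, retrain, see who is now served worst, and repeat. Data collection of this kind has long been advocated as an alternative to constraining the model \citep{chen2018}.

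Does the plan work? If not, does some other way of directing the collection work, and how much data does it waste compared with a learner that may redesign training? We study these questions for minimax group fairness, which measures a model by its largest group error \citep{martinez2020,diana2021}. The difficulty is that collection cannot be undone. A learner with weights can try a mixture of groups and abandon it. A collector must keep every example, and it shifts the training mixture more and more slowly as the corpus grows.

\citet{abernethy2022} proposed sampling from the worst-off group. They proved convergence rates for convex problems, with gradient steps in place of retraining. \citet{shekhar2021} analyzed an optimistic rule with full retraining, under assumptions that include continuity and monotonicity of the group errors as functions of the training mixture. Such assumptions fail even for finite classes of binary classifiers. To our knowledge, it has remained open whether worst-group sampling with retraining converges in general, and whether any collection rule attains the optimal sample complexity. In this paper we answer the first question negatively and the second positively, up to logarithmic factors.

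\subsection{Summary of Contributions}

\begin{itemize}
\item We determine the worst case of worst-group sampling. For every $G\ge3$ there is a finite class on which, almost surely, all late models give one fixed group nearly $G-1$ times the minimax error. Sampling the groups in rotation does well on the same instance. Conversely, mixtures of late models always achieve the factor $G-1$.

\item We show that for $G\ge3$ the failure extends to every rule that looks only at the group errors of the current model. On the other hand, worst-group sampling does converge if each training mixture has a unique optimal vector of group errors.

\item Our main result is a collection rule for every loss class of pseudo-dimension $d$. In each round it adds one training example and tests the retrained model on one validation example. With probability $1-\delta$, the uniform distribution over its models is $\epsilon$-minimax fair after
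\[
O\!\left(\frac{d+G}{\epsilon^2}\,\log^3\frac{dG}{\epsilon\delta}\right)
\]
samples in total. No convexity, stability or uniqueness is assumed.

\item The proof has two main parts. The first bounds the bias that arises because each model is fitted to the example just drawn. Our collector can be run backwards from a short record, and in reversed time the draw comes after the model. The second is a small change to exponential weights that adds a negative term to its regret. This term pays for the overfitting that would otherwise make the sample size scale with $dG$.
\end{itemize}

\subsection{Related Work}

\paragraph*{Adaptive Sampling for Fairness.}
The closest works are those of \citet{abernethy2022} and \citet{shekhar2021}, described above. With infinite data, worst-group sampling is the Frank--Wolfe method with step size $1/t$, applied to a concave function of the training mixture. That method is known to fail on nonsmooth functions \citep{nesterov2018}. Section~\ref{sec:greedy} exhibits this failure in learning, shows that sampling noise does not cure it, and finds its exact size.

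\paragraph*{Multi-Distribution Learning.}
If the learner may process its samples arbitrarily, our objective is that of collaborative or multi-distribution learning \citep{blum2017,haghtalab2022}. There, $\Omega((d+G)/\epsilon^2)$ samples are necessary in the worst case \citep{haghtalab2022}. \citet{zhang2024} match this bound up to logarithmic factors, and \citet{peng2024} up to subpolynomial factors. Following \citet{freund1996}, their learners respond to the current weights of an exponential weights player, which our trainer cannot do. We take two ideas from \citet{zhang2024}: uniform convergence over all weightings of the groups, and measuring the cost of sample reuse by the sum of the groups' peak weights, tracked by doubling. They bound this sum through a detailed study of exponential weights against an approximately best-responding opponent. We have no such opponent, and we control the sum by changing the update.

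\paragraph*{Empirical Risk Minimization on Adaptive Data.}
\citet{block2024} analyze empirical risk minimization on smoothed adaptive sequences in the well-specified case, whereas our setting is agnostic. Our reversal argument has several relatives. Deleting a random last element is the backwards analysis of \citet{seidel1993}, and \citet{adenali2023} use reverse martingales for i.i.d.\ samples. Union bounds over short descriptions are standard in adaptive data analysis \citep{dwork2015}. Reconstructing a run from its final state and a short log is the idea of entropy compression \citep{moser2009}, and comparing forward and reversed path probabilities underlies the fluctuation theorem of \citet{crooks1999}. We are not aware of an earlier use of reversal to control a learner on adaptively collected data.

\section{Model and Preliminaries}

There are $G\ge2$ groups. Group $g\in[G]$ has an unknown distribution $D_g$ over an example space $\mathcal Z$. We are given a hypothesis class $\Hs$ and a loss $\ell:\Hs\times\mathcal Z\to[0,1]$. The class $\{\ell(h,\cdot):h\in\Hs\}$ has pseudo-dimension at most $d$, where $1\le d<\infty$. For binary classification with the $0/1$ loss, this is the VC dimension of $\Hs$. We make the usual measurability assumptions. We write $\Delta_G$ for the probability simplex on $[G]$ and $\Delta(\Hs)$ for the finitely supported distributions on $\Hs$.

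\begin{definition}[Group Errors and Minimax Fairness]
Let $L_g(h)=\E_{z\sim D_g}[\ell(h,z)]$ and $L(h)=(L_1(h),\dots,L_G(h))$. For $p\in\Delta(\Hs)$ let $L_g(p)=\E_{h\sim p}[L_g(h)]$, and set
\[
\OPT=\inf_{p\in\Delta(\Hs)}\max_g L_g(p).
\]
We call $p$ \emph{$\epsilon$-minimax fair} if $\max_gL_g(p)\le\OPT+\epsilon$.
\end{definition}

This benchmark is at least as demanding as the best single hypothesis. Meeting it can require randomization: if the only error vectors are $(1,0)$ and $(0,1)$, then $\OPT=1/2$.

\begin{definition}[Trainer]\label{def:trainer}
Given a finite multiset $S$ of examples, $\ERM(S)$ returns a minimizer of $\sum_{z\in S}\ell(h,z)$ over $\Hs$. Its output may be any function of the multiset $S$ and of a fresh independent random seed.
\end{definition}

A routine that is sensitive to the order of its input fits this definition once the input is shuffled.

\begin{definition}[The Sample-and-Retrain Protocol]
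The training set $S_0$ contains a fixed number of examples from each group, possibly zero. Round $t=1,2,\dots$ proceeds as follows.
\begin{enumerate}
\item The collector picks a group $g_t$. A fresh example $z_t\sim D_{g_t}$ is added to $S_{t-1}$ to form $S_t$.
\item The trainer returns $h_t=\ERM(S_t)$.
\item The collector may evaluate $h_t$ on fresh validation examples.
\end{enumerate}
The output is a distribution over the trained models. Both training and validation examples count toward the sample complexity.
\end{definition}

Let $n_t(g)$ be the number of examples from group $g$ in $S_t$. We call $\pi_t=n_t/|S_t|\in\Delta_G$ the \emph{training mixture}. It is convenient to draw the training data in advance. Each group has an independent \emph{stack} $Z_{g,1},Z_{g,2},\dots$ of i.i.d.\ examples from $D_g$, and the $i$th request to group $g$ returns $Z_{g,i}$. We write
\[
\hat L_{g,m}(h)=\frac1m\sum_{i=1}^m\ell(h,Z_{g,i})\quad(m\ge1),\qquad \hat L_{g,0}(h)=L_g(h).
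\]
For a vector of counts $n$, we write $\hat L_n(h)=(\hat L_{g,n(g)}(h))_{g\in[G]}$.

\subsection{Learning Theory Preliminaries}

We need uniform convergence for weighted sums.

\begin{theorem}[Weighted Uniform Convergence]\label{thm:uc}
There is a universal constant $\kappa_0$ with the following property. If $Z_1,\dots,Z_m$ are independent, $\sum_ia_i^2\le1$ and $s>0$, then
\[
\Pr\Big[\sup_{h\in\Hs}\sum_{i=1}^ma_i\big(\ell(h,Z_i)-\E\,\ell(h,Z_i)\big)>\kappa_0\sqrt d+s\Big]\le e^{-2s^2}.
\]
\end{theorem}

This is standard. Symmetrization and chaining bound the mean of the supremum by $\kappa_0\sqrt d$, because the $L_2(Q)$ covering bound for the class holds for every probability measure $Q$, including the one with masses proportional to $a_i^2$ \citep[Corollary 2.2.8 and Theorem 2.6.7]{vdv1996}. The tail bound is the bounded differences inequality \citep{mcdiarmid1989}. We also use two standard martingale inequalities.

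\begin{lemma}[Martingale Bounds]\label{lem:mart}
Let $(\mathcal F_t)$ be a filtration.
\begin{enumerate}
\item[(a)] Suppose that $\xi_t>0$ is adapted, $a_t$ is predictable, and $\E[\xi_t\mid\mathcal F_{t-1}]\le e^{a_t}$. Then with probability at least $1-\delta$, $\sum_{t\le T}\ln\xi_t\le\sum_{t\le T}a_t+\ln(1/\delta)$.
\item[(b)] If $Y_t\in[0,1]$ is adapted and $s>0$, then $\Pr\big[\sum_{t\le T}(\E[Y_t\mid\mathcal F_{t-1}]-Y_t)>s\big]\le e^{-2s^2/T}$.
\end{enumerate}
\end{lemma}

Part (a) is Markov's inequality applied to $\prod_t\xi_te^{-a_t}$. Part (b) is the Azuma--Hoeffding inequality.

\subsection{Game Theory Preliminaries}

For $\pi\in\mathbb R_+^G$, let $F(\pi)=\inf_{h\in\Hs}\ip{\pi}{L(h)}$. This function is continuous, concave and positively homogeneous. The minimax theorem \citep{sion1958} gives, for every nonempty $X\subseteq[0,1]^G$,
\begin{equation}\label{eq:minimax}
\inf_{x\in\operatorname{conv}X}\max_gx_g=\max_{\pi\in\Delta_G}\inf_{x\in X}\ip{\pi}{x}.
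\end{equation}
In particular $\OPT=\max_{\pi\in\Delta_G}F(\pi)$. We call the maximizers \emph{optimal mixtures}.

\begin{definition}[Regular Mixture]
Let $\mathcal K$ be the closure of $\{L(h):h\in\Hs\}$. A mixture $\pi$ is \emph{regular} if $\ip{\pi}{x}$ has a unique minimizer $x(\pi)$ over $x\in\mathcal K$.
\end{definition}

Our main theorem does not assume regularity. We use it only for guarantees about a single model.

\begin{lemma}[Be the Leader, \citealp{kalai2005}]\label{lem:btl}
If $S_0$ is empty, then
\[
\sum_{t=1}^T\ell(h_t,z_t)\le\min_{h\in\Hs}\sum_{t=1}^T\ell(h,z_t).
\]
\end{lemma}

Indeed, the minimum training loss increases by at least $\ell(h_t,z_t)$ in round $t$.

\section{Sampling the Worst-off Group: A Tight Factor of $G-1$}\label{sec:greedy}

In this section we give the collector exact knowledge of the group errors of each model, so that no failure can be blamed on validation. Let $h_0=\ERM(S_0)$. \emph{Worst-group sampling} chooses $g_t\in\arg\max_gL_g(h_{t-1})$, with ties broken arbitrarily. Proofs omitted here are in Appendix~\ref{app:greedy}. We begin by noting that the trainer is eventually accurate on its own mixture, whatever the collector does.

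\begin{lemma}[Consistency of the Trainer]\label{lem:consistent}
For every collector, $\ip{\pi_t}{L(h_t)}-F(\pi_t)\to0$ almost surely.
\end{lemma}

The weakness of worst-group sampling is that some groups can take turns being worst off, while another group is always second worst and is never sampled.

\begin{theorem}[Failure of Worst-Group Sampling]\label{thm:fail}
Let $G\ge3$, $0<\rho<1/(G+5)$ and $c=\frac1{G-1}+2\rho$. There is a binary classification problem with $|\Hs|=G$ and $\OPT\le c$ on which the following hold almost surely, for all initial sample sizes.
\begin{itemize}
\item Under worst-group sampling, $L_G(h_t)=1-2\rho$ for all large $t$. This remains true if $o(t)$ of the first $t$ requests are made arbitrarily.
\item If the groups are sampled in rotation, then $\max_gL_g(h_t)=c$ for all large $t$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Hs=\{f_1,\dots,f_{G-1},f_\star\}$. Each example has label $0$ and one binary feature per hypothesis, and each hypothesis predicts its own feature. Within a group the features are independent, with means chosen to give the following errors.
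\begin{center}
\begin{tabular}{lccc}
\toprule
 & group $i$ & other groups $g<G$ & group $G$\\
\midrule
$f_i$ & $1-\rho$ & $\rho$ & $1-2\rho$\\
$f_\star$ & $c$ & $c$ & $\rho$\\
\bottomrule
\end{tabular}
\end{center}
The hypothesis $f_\star$ shows that $\OPT\le c$.

Group $G$ is not worst off under any hypothesis, so in the first case $\pi_t(G)\to0$. For each $g<G$, the average of $L_g(f_i)$ over $i$ is at most $\frac1{G-1}+\rho=c-\rho$. Hence $F(\pi_t)\le c-\rho+o(1)$, while $\ip{\pi_t}{L(f_\star)}\to c$. By Lemma~\ref{lem:consistent}, $h_t\ne f_\star$ for all large $t$.

In the second case $\pi_t$ tends to the uniform mixture. The entries of $L(f_\star)$ sum to $1+(2G-1)\rho$. Those of $L(f_i)$ sum to $2+(G-5)\rho$, which is larger. By Lemma~\ref{lem:consistent}, $h_t=f_\star$ for all large $t$.
\end{proof}

As $\rho\to0$, the ratio $(1-2\rho)/c$ tends to $G-1$. All late models harm the same group, so mixing them does not help. No instance is worse than this one.

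\begin{theorem}[The Factor $G-1$ Is Tight]\label{thm:tight}
For every instance with $G\ge2$, worst-group sampling almost surely satisfies, for every $t_0$,
\[
\inf_{p\in\Delta(\{h_t:\,t\ge t_0\})}\ \max_gL_g(p)\le(G-1)\,\OPT.
\]
\end{theorem}

One might try to repair the rule by sampling groups in proportion to their errors, by using a softmax, or by exploring at a constant rate. All of these rules are \emph{memoryless}: they draw $g_t\sim\phi(L(h_{t-1}))$ for a fixed map $\phi:[0,1]^G\to\Delta_G$.

\begin{proposition}[Memoryless Rules Fail]\label{prop:memoryless}
For every $G\ge3$ and every memoryless rule, there are an instance with a finite class, a group $g$ and a constant $\beta>0$ such that, with positive probability, $L_g(h_t)\ge\OPT+\beta$ for all large $t$.
\end{proposition}

Worst-group sampling can fail only when some mixture has several optimal error vectors.

\begin{proposition}[Convergence in the Regular Case]\label{prop:regular}
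If every $\pi\in\Delta_G$ is regular, then worst-group sampling satisfies $\max_gL_g(h_t)\to\OPT$ almost surely.
\end{proposition}

\section{General Hypothesis Classes: A Sample-efficient Collector}\label{sec:main}

We now give a collector that works on every instance. It remembers how each group has fared under all past models, and it samples groups with exponential weights $\sigma_t$.

\paragraph{The Challenge of Adaptivity.}
The usual game-theoretic analysis needs $\sum_t\ip{\sigma_t}{L(h_t)}$ to be at most about $T\cdot\OPT$. It gets this by letting the learner best respond to $\sigma_t$. Our trainer never sees $\sigma_t$, and Lemma~\ref{lem:btl} bounds only $\sum_t\ell(h_t,z_t)$. These sums can be far apart, because $h_t$ is chosen after $z_t$ is drawn. For example, take two hypotheses with error vectors $(1,0)$ and $(0,1)$. Suppose that the collector samples uniformly when their training losses are tied, and otherwise restores the tie. In every round that starts at a tie, $\ell(h_t,z_t)=0$ although $\ip{\sigma_t}{L(h_t)}=1/2$. In the other rounds the two quantities agree, so the sums differ by about $T/4$.

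Our plan follows the decomposition
\begin{equation}\label{eq:split}
\sum_{t=1}^T\ip{\sigma_t}{L(h_t)}
=\sum_{t=1}^T\ell(h_t,z_t)
+\underbrace{\sum_{t=1}^T\Big(\ip{\sigma_t}{\hat L_{n_t}(h_t)}-\ell(h_t,z_t)\Big)}_{\mathrm{Bias}}
+\underbrace{\sum_{t=1}^T\ip{\sigma_t}{L(h_t)-\hat L_{n_t}(h_t)}}_{\mathrm{Overfit}}.
\end{equation}
\begin{enumerate}
\item We keep a cap $c_g$ on the sampling probability of each group, and we charge the group a \emph{toll} whenever its cap must be raised. This subtracts a multiple of $C=\sum_gc_g$ from the regret.
\item We bound $\mathrm{Bias}$ by running the collector backwards.
\item We bound $\mathrm{Overfit}$ by uniform convergence.
\item Both bounds grow only as $\sqrt C$, so the negative term from the first step absorbs them.
\end{enumerate}

\subsection{The Collector and Its Regret}

Fix a horizon $T\ge G$ and a confidence parameter $\delta\in(0,1)$. Throughout, we write
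\[
\Gamma=d+G\ln(2T)+\ln(1/\delta),\qquad \Lambda=\ln(12GT/\delta),\qquad \lambda=\ln(6G/\delta).
\]
The collector is Algorithm~\ref{alg:main}. Proofs omitted from this section are in Appendix~\ref{app:main}.

\begin{algorithm}[t]
\SetAlgoNoLine
\DontPrintSemicolon
\KwIn{Horizon $T$, dimension bound $d$, confidence $\delta$.}
Set $\eta=\sqrt{\lambda/(T\Gamma\Lambda)}$ and $\alpha=G\eta$\;
Initialize $S_0=\emptyset$, and $w_g=1$ and $c_g=1/G$ for every $g$\;
\For{$t=1,\dots,T$}{
 Let $\sigma_t=w/\|w\|_1$. Draw $g_t\sim\sigma_t$ and $z_t\sim D_{g_t}$ \tcp*{Collect}
 Add $z_t$ to $S_{t-1}$ to form $S_t$, and let $h_t=\ERM(S_t)$ \tcp*{Retrain}
 Draw $j_t$ uniformly from $[G]$, $z'_t\sim D_{j_t}$, and $U_t$ uniformly from $[0,1]$\;
 Let $b_t=\one[U_t<\ell(h_t,z'_t)]$, and set $w_{j_t}\leftarrow(1+\alpha)^{b_t}\,w_{j_t}$ \tcp*{Audit}
 \While{some $g$ has $w_g/\|w\|_1>c_g$}{
  For the least such $g$, set $w_g\leftarrow w_g/2$ and $c_g\leftarrow2c_g$ \tcp*{Toll}
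 }
}
\KwOut{$\hat p$, the uniform distribution over $h_1,\dots,h_T$.}
\caption{Data Collection by Exponential Weights with Tolls}
\label{alg:main}
\end{algorithm}

In the analysis, $c_g$ denotes the final value of the cap and $C=\sum_gc_g\ge1$. A group pays a toll only while its cap is below $1$. Each group therefore pays fewer than $\log_2(2G)$ tolls, and the inner loop terminates. Caps never decrease, and each toll raises their sum by at least $1/G$. If $N$ is the total number of tolls, we thus have
\begin{equation}\label{eq:caps}
\sigma_t(g)\le c_g\quad\text{for all $t$ and $g$},\qquad N\le G(C-1).
\end{equation}

A toll on a group of probability $q$ lowers $\ln\|w\|_1$ by at least $q/2$, and these reductions add up over all groups. Any one group, however, loses at most $\ln(2G)$ from the logarithm of its own weight. This difference produces the negative term in the next lemma.

\begin{lemma}[Regret with Tolls]\label{lem:regret}
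With probability at least $1-\delta/4$,
\[
\max_g\sum_{t=1}^TL_g(h_t)\le\sum_{t=1}^T\ip{\sigma_t}{L(h_t)}+\eta GT+\frac{4\lambda}{\eta}-\frac{C}{2\eta}.
\]
\end{lemma}

\subsection{Running the Collector Backwards}

From the training set $S_t$ we can recompute $h_t$, repeat its audit, and undo the weight update. Given the weights after round $t$ and the tolls of that round, we can therefore recover $\sigma_t$ \emph{without knowing which example was added last}. In reversed time, then, $h_t$ and $\sigma_t$ come first, and $z_t$ can be drawn afterwards.

\begin{lemma}[Time Reversal]\label{lem:reverse}
With probability at least $1-\delta/4$, we have $\mathrm{Bias}\le\sqrt{2TC\Gamma}$.
\end{lemma}

\begin{proof}
The audit triples $(j_t,z'_t,U_t)_{t\le T}$ and the trainer's seeds are independent of the stacks and of the coins used to draw the groups $g_t$. Fix them for the whole proof. Given the stacks $Z$, the run is then determined by the sequence $(g_1,\dots,g_T)$, which has probability $\prod_t\sigma_t(g_t)$.

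Let $k_t(g)=\sum_{s\le t}b_s\one[j_s=g]$, and let $r_t(g)$ be the number of tolls paid by $g$ in rounds $1,\dots,t$. Then
\begin{equation}\label{eq:sigma}
\sigma_t(g)\ \propto\ (1+\alpha)^{k_{t-1}(g)}\,2^{-r_{t-1}(g)}.
\end{equation}
The \emph{record} of a run is $(n_T,k_T,\tau)$, where $\tau\in([T]\times[G])^N$ lists the round and the group of each toll. There are at most $(T+1)^{2G}(TG)^N$ possible records with $N$ tolls.

\emph{Step 1: the backward process.}
Fix a possible record $R=(n,k,\tau)$, and note that $\tau$ determines every $r_t$. We define a new process on the same stacks, using fresh coins. Start from $\tilde n_T=n$ and $\tilde k_T=k$, and do the following for $t=T,T-1,\dots,1$. Here $e_g$ is the $g$th standard basis vector.
\begin{enumerate}
\item Let $\tilde h_t$ be the output of the trainer, with the seed of round $t$, on the multiset $\{Z_{g,i}:g\in[G],\ i\le\tilde n_t(g)\}$.
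\item Let $\tilde k_{t-1}=\tilde k_t-\one[U_t<\ell(\tilde h_t,z'_t)]\,e_{j_t}$, where negative entries are allowed. Define $\tilde\sigma_t$ by \eqref{eq:sigma} with $\tilde k_{t-1}$ in place of $k_{t-1}$.
\item Draw $g\sim\tilde\sigma_t$. If $\tilde n_t(g)\ge1$, remove the top example of stack $g$: set $Y_t=\ell(\tilde h_t,Z_{g,\tilde n_t(g)})$ and $\tilde n_{t-1}=\tilde n_t-e_g$. Otherwise set $Y_t=L_g(\tilde h_t)$ and halt.
\end{enumerate}
Let $B_R$ be the sum of $\ip{\tilde\sigma_t}{\hat L_{\tilde n_t}(\tilde h_t)}-Y_t$ over the steps performed. The process is defined for every value of $Z$, whether or not some forward run on $Z$ has record $R$.

\emph{Step 2: $B_R$ is a sum of martingale differences.}
Let $Z$ have its original i.i.d.\ law. Since $n$ is fixed, we may condition on the multisets $M_g=\{Z_{g,1},\dots,Z_{g,n(g)}\}$. The first $n(g)$ entries of stack $g$ are then a uniformly random ordering of $M_g$, independently across groups. The quantities $\tilde n_t$, $\tilde h_t$ and $\tilde\sigma_t$ depend only on these multisets and on the groups drawn and examples removed so far. Given that information, the top example of each nonempty stack is uniform among its remaining examples. Hence the conditional mean of $Y_t$ is $\ip{\tilde\sigma_t}{\hat L_{\tilde n_t}(\tilde h_t)}$, where empty stacks are covered by the convention $\hat L_{g,0}=L_g$. Setting $Y_t=0$ after a halt, Lemma~\ref{lem:mart}(b) gives
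\begin{equation}\label{eq:backtail}
\Pr[B_R>s]\le e^{-2s^2/T}.
\end{equation}

\emph{Step 3: comparison of the two processes.}
Fix $Z$ and a sequence $(g_1,\dots,g_T)$ whose forward run has record $R$. Suppose that $(\tilde n_t,\tilde k_t)=(n_t,k_t)$, as is the case for $t=T$. Then $\tilde h_t=h_t$, because the trainer receives the same multiset and the same seed. It follows that $\tilde k_{t-1}=k_{t-1}$ and $\tilde\sigma_t=\sigma_t$. The backward process thus draws $g_t$ with probability $\sigma_t(g_t)$. If it does, it removes $z_t$ and reaches $(n_{t-1},k_{t-1})$.

By induction, the backward process draws $g_T,\dots,g_1$ with probability exactly $\prod_t\sigma_t(g_t)$, and in that case $B_R=\mathrm{Bias}$. Summing over the sequences with record $R$ and $\mathrm{Bias}>s$ gives
\[
\Pr[\text{record}=R\text{ and }\mathrm{Bias}>s\mid Z]\le\Pr[B_R>s\mid Z].
\]
We average over $Z$ and apply \eqref{eq:backtail} to get $\Pr[\text{record}=R\text{ and }\mathrm{Bias}>s]\le e^{-2s^2/T}$.

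\emph{Step 4: union bound.}
For a record with $N$ tolls, use the threshold $s_N$ given by
\[
s_N^2=\frac T2\Big(2G\ln(T+1)+N\ln(2TG)+\ln(8/\delta)\Big).
\]
Summing over all records, the probability that $\mathrm{Bias}$ exceeds the threshold of the realized record is at most $\sum_{N\ge0}2^{-N}\delta/8=\delta/4$. By \eqref{eq:caps} and $G\le T$, the expression in parentheses is at most $2GC\ln(2T)+\ln(8/\delta)\le3C\Gamma$. Therefore $s_N\le\sqrt{2TC\Gamma}$.
\end{proof}

The collector reads $T$ bits about the models, so a union bound over everything it reads would give nothing. The argument works because these bits can be recomputed on the way back and need not be in the record.

\subsection{Generalization and Fairness Guarantees}

A model may overfit any one group, but the total amount by which it can overfit is shared among the groups.

\begin{lemma}[Generalization]\label{lem:gen}
There is a universal constant $\kappa_1$ such that, with probability at least $1-\delta/2$,
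\[
\sup_{h\in\Hs}\big|\ip{n_T}{\hat L_{n_T}(h)-L(h)}\big|\le\kappa_1\sqrt{T\Gamma}
\qquad\text{and}\qquad
\mathrm{Overfit}\le2\kappa_1\sqrt{TC\Gamma\Lambda}.
\]
\end{lemma}

Combining the three lemmas gives our main result.

\begin{theorem}[Guarantees of Algorithm~\ref{alg:main}]\label{thm:main}
There is a universal constant $\kappa$ for which the following holds. Fix any loss class of pseudo-dimension at most $d$, any trainer as in Definition~\ref{def:trainer}, any distributions $D_1,\dots,D_G$, and any $\epsilon,\delta\in(0,1)$. Algorithm~\ref{alg:main} uses $2T$ examples, and with probability at least $1-\delta$ it satisfies
\begin{itemize}
\item Fairness: $\max_gL_g(\hat p)\le\OPT+\epsilon$,
\item Composition of the data: $F(\pi_T)\ge\OPT-\epsilon$, and
\item Accuracy of the last model: $\ip{\pi_T}{L(h_T)}\le F(\pi_T)+\epsilon$,
\end{itemize}
provided that
\[
T\ \ge\ \kappa\cdot\frac{\big(d+G\ln(2T)+\ln(1/\delta)\big)\,\ln(12GT/\delta)\,\ln(6G/\delta)}{\epsilon^2}.
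\]
In particular, $T=O\big((d+G)\,\epsilon^{-2}\log^3(dG/(\epsilon\delta))\big)$ suffices.
\end{theorem}

The $\Omega((d+G)/\epsilon^2)$ lower bound for unrestricted learners \citep{haghtalab2022} shows that this is optimal up to logarithmic factors. If regularity holds at the optimal mixtures, then the last model can be deployed without any randomization.

\begin{corollary}[The Last Model]\label{cor:last}
Suppose that every optimal mixture is regular. For all $\beta,\delta\in(0,1)$ and all sufficiently large $T$, Algorithm~\ref{alg:main} satisfies $\max_gL_g(h_T)\le\OPT+\beta$ with probability at least $1-\delta$.
\end{corollary}

Since the loss is arbitrary, it may include the response of individuals to the model. In strategic classification, $\ell(h,z)$ indicates an error after the agent $z$ has best responded to $h$, and $d$ is the strategic VC dimension \citep{sundaram2023}. Suppose that the classifier drawn from $\hat p$ is revealed before the agents respond, as in the transparent model of \citet{diana2024}. Its expected group errors are then $L_g(\hat p)$. Theorem~\ref{thm:main} therefore gives minimax fairness in that model from unweighted strategic risk minimization, with $\tilde O((d+G)/\epsilon^2)$ unmanipulated examples in total.

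\section{Conclusion and Discussion}

Choosing where the next example comes from is enough for minimax group fairness, and it costs only logarithmic factors in samples compared with full control of training. The choice cannot be based on the current model's errors alone. In particular, always serving the worst-off group can leave another group with nearly $G-1$ times the optimal error.

Our analysis uses exact risk minimization in Lemma~\ref{lem:btl}. In Lemma~\ref{lem:reverse} it uses the fact that the trainer keeps no state between rounds. It therefore does not cover approximate or warm-started training. Extending it to those cases, reducing the number of retrainings, and finding the exact logarithmic factors are natural next steps.

\appendix

\section{Missing Proofs of Section~\ref{sec:greedy}}\label{app:greedy}

\begin{proof}[Proof of Lemma~\ref{lem:consistent}]
Let $E_g(m)=m\sup_h|\hat L_{g,m}(h)-L_g(h)|$. Apply Theorem~\ref{thm:uc} with $s=\sqrt{\ln m}$, once with every $a_i=m^{-1/2}$ and once with every $a_i=-m^{-1/2}$. By the Borel--Cantelli lemma, almost surely $E_g(m)=o(m)$ for every $g$. Since $E_g(m)\le m$, this implies $\max_{m\le M}E_g(m)=o(M)$. So, whatever the counts are, the average training loss of $h$ on $S_t$ is $\ip{\pi_t}{L(h)}+o(1)$, uniformly in $h$. The claim follows because $h_t$ minimizes the training loss.
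\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Work on the event of Lemma~\ref{lem:consistent}, and write $x^t=L(h_t)$ and $m_t=|S_t|$. Suppose that for some $t_0$ the infimum equals $M>(G-1)\OPT$. By \eqref{eq:minimax}, there is $\sigma\in\Delta_G$ with $\ip{\sigma}{x^t}\ge M$ for all $t\ge t_0$. Choose $\theta$ with $\OPT/M<\theta<1/(G-1)$. Since $F(\pi_t)\le\OPT$, for all large $t$ we have
\[
\ip{\pi_t}{x^t}<\theta M\le\theta\ip{\sigma}{x^t}.
\]
Write $x^t_g=\int_0^1\one[x^t_g>u]\,du$. It follows that some level set $A_t=\{g:x^t_g>u\}$ satisfies
\[
\sum_{g\in A_t}n_t(g)<\theta m_t\sum_{g\in A_t}\sigma_g.
\]
This set is nonempty, so it contains every worst-off group, and in particular $g_{t+1}$. From some time on, therefore, a group is sampled only when its count is below $\theta m_t$. Hence $n_t(g)\le\theta m_t+O(1)$ for all $g$ and $t$, where the $O(1)$ term does not depend on $t$.

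Suppose that $|A_t|\ge2$ for infinitely many $t$. At such a time, $A_t$ accounts for at most $\theta m_t$ examples, and at most $G-2$ groups lie outside it. Thus $m_t\le(G-1)\theta m_t+O(1)$, which is impossible for large $t$.

Otherwise $A_t=\{g_{t+1}\}$ for all large $t$. Then group $g$ is eventually sampled only when $n_t(g)<\theta\sigma_gm_t$, so $n_t(g)\le\theta\sigma_gm_t+O(1)$. Summing over $g$ gives $m_t\le\theta m_t+O(1)$, which is also impossible for large $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memoryless}]
Suppose first that $\ip{\phi(x)}{x}=\max_gx_g$ for every $x\in(0,1)^G$. All error vectors in Theorem~\ref{thm:fail} lie in $(0,1)^G$, so on that instance the rule is worst-group sampling. The claim follows because $1-2\rho>c$ there.

Otherwise there are $x\in(0,1)^G$ and a number $a$ with $\ip{\phi(x)}{x}<a<\max_gx_g$. Take $\Hs=\{f,f'\}$ with independent Bernoulli losses, $L(f)=x$ and $L(f')=(a,\dots,a)$. Then $\OPT\le a$. With positive probability, every example in $S_1$ has loss $0$ under $f$ and loss $1$ under $f'$.

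As long as $f$ is the trained model, the increments $\ell(f',z_t)-\ell(f,z_t)$ are i.i.d., with values in $\{-1,0,1\}$ and mean $a-\ip{\phi(x)}{x}>0$. With positive probability, all partial sums of such a sequence are nonnegative. In that case $h_t=f$ for every $t\ge1$, and we take $g\in\arg\max_{g'}x_{g'}$ and $\beta=x_g-a$.
\end{proof}

The following lemma is used for both Proposition~\ref{prop:regular} and Corollary~\ref{cor:last}.

\begin{lemma}\label{lem:limit}
Let $\pi^i\to\pi$ in $\Delta_G$, where $\pi$ is regular. Let $x^i\in\mathcal K$ satisfy $\ip{\pi^i}{x^i}-F(\pi^i)\to0$. Then $x^i\to x(\pi)$. If $\pi$ is also optimal, then $\max_gx_g(\pi)=\OPT$.
\end{lemma}

\begin{proof}
By continuity, every limit point $x$ of $(x^i)$ has $\ip{\pi}{x}=F(\pi)$, and so equals $x(\pi)$. Compactness of $\mathcal K$ gives the first claim. The compact set $\operatorname{conv}\mathcal K$ contains a point $x^\star$ with $\max_gx^\star_g=\OPT$. If $\pi$ is optimal, then $\ip{\pi}{x^\star}\le\OPT=F(\pi)$. Thus $x^\star$ is a convex combination of minimizers of $\ip{\pi}{\cdot}$ over $\mathcal K$, which forces $x^\star=x(\pi)$.
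\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Work on the event of Lemma~\ref{lem:consistent}. Along any subsequence with $\pi_t\to\pi$ we also have $\pi_{t+1}\to\pi$. By Lemma~\ref{lem:limit}, both $L(h_t)$ and $x(\pi_{t+1})$ then tend to $x(\pi)$. Since $\Delta_G$ is compact, $x(\pi_{t+1})-L(h_t)\to0$ along the whole sequence. Therefore
\[
F(n_{t+1})=\ip{n_{t+1}}{x(\pi_{t+1})}\ge F(n_t)+x_{g_{t+1}}(\pi_{t+1})=F(n_t)+\max_gL_g(h_t)+o(1).
\]
We always have $\max_gL_g(h_t)\ge\OPT$ and $F(\pi_t)\le\OPT$. Summing and dividing by $|S_t|$ thus gives $F(\pi_t)\to\OPT$. So every limit point of $(\pi_t)$ is optimal, and Lemma~\ref{lem:limit} gives $\max_gL_g(h_t)\to\OPT$.
\end{proof}

\section{Missing Proofs of Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
We track $W=\|w\|_1$, which starts at $G$. The audit in round $t$ multiplies $W$ by $1+\alpha b_t\sigma_t(j_t)$. Now consider a toll on a group whose current cap is $q$. Its normalized weight exceeds $q$, so the toll multiplies $W$ by at most $1-q/2\le e^{-q/2}$. The same toll raises the sum of the caps by exactly $q$. That sum grows from $1$ to $C$, so at the end
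\begin{equation}\label{eq:upper}
\ln W\le\ln G+\sum_t\ln\big(1+\alpha b_t\sigma_t(j_t)\big)-\frac{C-1}2.
\end{equation}
The tolls divide the weight of group $g$ by $Gc_g<2G$ in total. Hence, for every $g$,
\begin{equation}\label{eq:lower}
\ln W\ge\ln w_g\ge\sum_t\ln\big(1+\alpha b_t\one[j_t=g]\big)-\ln(2G).
\end{equation}

Let $\E_t$ denote expectation given everything that precedes the audit of round $t$, including $h_t$. Under this conditioning, the event $\{j_t=g,\ b_t=1\}$ has probability $L_g(h_t)/G$. Since $\alpha=G\eta$,
\begin{align*}
\E_t\big[1+\alpha b_t\sigma_t(j_t)\big]&=1+\eta\ip{\sigma_t}{L(h_t)}\le\exp\big(\eta\ip{\sigma_t}{L(h_t)}\big),\\
\E_t\big[(1+\alpha b_t\one[j_t=g])^{-1}\big]&=1-\frac{\eta L_g(h_t)}{1+\alpha}\le\exp\big(-\eta L_g(h_t)+\eta\alpha\big).
\end{align*}
Apply Lemma~\ref{lem:mart}(a) to these $G+1$ sequences, each with failure probability $\delta/(6G)$. Since $G\ge2$, the total failure probability is at most $\delta/4$. Outside the failure event,
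\begin{align*}
\sum_t\ln\big(1+\alpha b_t\sigma_t(j_t)\big)&\le\eta\sum_t\ip{\sigma_t}{L(h_t)}+\lambda,\\
\sum_t\ln\big(1+\alpha b_t\one[j_t=g]\big)&\ge\eta\sum_tL_g(h_t)-\eta\alpha T-\lambda\qquad\text{for every }g.
\end{align*}
Combining these with \eqref{eq:upper} and \eqref{eq:lower} gives, for every $g$,
\[
\eta\sum_tL_g(h_t)\le\eta\sum_t\ip{\sigma_t}{L(h_t)}+\eta\alpha T+2\lambda+\ln(2G^2)+\frac12-\frac C2.
\]
We have $\ln(2G^2)+1/2\le2\ln(2G)\le2\lambda$. Dividing by $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
We establish two events, each of probability at least $1-\delta/4$.

\emph{First event.}
For $n\in\{0,\dots,T\}^G$ and $h\in\Hs$, define $v(n,h)\in\mathbb R^G$ by
\[
v_g(n,h)=\sqrt{n(g)}\,\big(\hat L_{g,n(g)}(h)-L_g(h)\big).
\]
Fix $n$ and a unit vector $u\in\mathbb R^G$. Then $\ip{u}{v(n,h)}$ is a sum of the form in Theorem~\ref{thm:uc}, with coefficient $u_g/\sqrt{n(g)}$ on each of $Z_{g,1},\dots,Z_{g,n(g)}$. The squares of these coefficients sum to at most $1$.

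The unit sphere has a $1/2$-net of at most $5^G$ points, and every $v$ satisfies $\|v\|_2\le2\max_u\ip uv$, where $u$ ranges over the net. Take a union bound over the net and over $n$. With probability at least $1-\delta/4$, for all $n$ and $h$,
\begin{equation}\label{eq:shared}
\|v(n,h)\|_2\le2\kappa_0\sqrt d+\sqrt{2G\ln(5(T+1))+2\ln(4/\delta)}\le\kappa_1\sqrt\Gamma,
\end{equation}
where $\kappa_1$ is a universal constant.

\emph{Second event.}
Fix $g$, and let $y_t=\one[g_t=g]/(1+n_{t-1}(g))\in[0,1]$. Then $\sum_ty_t\le1+\ln T$. Given the past, $y_t$ has mean $\mu_t=\sigma_t(g)/(1+n_{t-1}(g))$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-y_t}$ is at most $e^{-\mu_t/2}$. By Lemma~\ref{lem:mart}(a) and a union bound, with probability at least $1-\delta/4$, for all $g$,
\begin{equation}\label{eq:harmonic}
\sum_{t=1}^T\frac{\sigma_t(g)}{1+n_{t-1}(g)}\le2\big(1+\ln T+\ln(4G/\delta)\big)\le2\Lambda.
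\end{equation}

\emph{Conclusion.}
Assume both events. Since $\sum_gn_T(g)=T$, the first claim follows from \eqref{eq:shared} by the Cauchy--Schwarz inequality.

For the second claim, groups with $n_t(g)=0$ contribute nothing to the $t$th term of $\mathrm{Overfit}$. For the other groups, $n_t(g)\ge(1+n_{t-1}(g))/2$. By the Cauchy--Schwarz inequality, \eqref{eq:shared} and \eqref{eq:caps},
\[
\ip{\sigma_t}{L(h_t)-\hat L_{n_t}(h_t)}
\le\kappa_1\sqrt\Gamma\,\Big(\sum_{g:\,n_t(g)\ge1}\frac{\sigma_t(g)^2}{n_t(g)}\Big)^{1/2}
\le\kappa_1\sqrt\Gamma\,\Big(\sum_g\frac{2c_g\,\sigma_t(g)}{1+n_{t-1}(g)}\Big)^{1/2}.
\]
Sum over $t$, apply the Cauchy--Schwarz inequality once more, and use \eqref{eq:harmonic}. This gives $\mathrm{Overfit}\le\kappa_1\sqrt{\Gamma}\,\sqrt{T\cdot4C\Lambda}$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $\kappa\ge1$, so the assumption on $T$ implies $T\ge G$. With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:regret}, \ref{lem:reverse} and \ref{lem:gen} all hold. Assume that they do. By Lemmas~\ref{lem:btl} and \ref{lem:gen},
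\[
\sum_t\ell(h_t,z_t)\le\min_h\ip{n_T}{\hat L_{n_T}(h)}\le TF(\pi_T)+\kappa_1\sqrt{T\Gamma}.
\]
Insert this and the bounds on $\mathrm{Bias}$ and $\mathrm{Overfit}$ into \eqref{eq:split}. Let $\kappa_2=3\kappa_1+\sqrt2$. Since $C\ge1$ and $\Lambda\ge1$,
\[
\sum_t\ip{\sigma_t}{L(h_t)}\le TF(\pi_T)+\kappa_2\sqrt{TC\Gamma\Lambda}
\le TF(\pi_T)+\frac C{2\eta}+\frac{\kappa_2^2}2\,\eta T\Gamma\Lambda,
\]
where the last step is the inequality of arithmetic and geometric means. The term $C/(2\eta)$ cancels the negative term of Lemma~\ref{lem:regret}. Using $G\le\Gamma\Lambda$ and the value of $\eta$, we obtain
\[
\max_g\sum_tL_g(h_t)\le TF(\pi_T)+\Big(1+\frac{\kappa_2^2}2\Big)\eta T\Gamma\Lambda+\frac{4\lambda}\eta
=TF(\pi_T)+\Big(5+\frac{\kappa_2^2}2\Big)\sqrt{T\Gamma\Lambda\lambda}.
\]
Set $\kappa=(5+\kappa_2^2/2)^2$. The assumption $T\ge\kappa\Gamma\Lambda\lambda/\epsilon^2$ and \eqref{eq:minimax} now give
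\[
F(\pi_T)\le\OPT\le\max_gL_g(\hat p)\le F(\pi_T)+\epsilon.
\]
This proves the first two guarantees. For the third, $h_T$ minimizes $\ip{n_T}{\hat L_{n_T}(h)}$, so Lemma~\ref{lem:gen} gives
\[
\ip{\pi_T}{L(h_T)}\le F(\pi_T)+2\kappa_1\sqrt{\Gamma/T}\le F(\pi_T)+\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:last}]
We claim that there is $\epsilon\in(0,1)$ such that, for all $\pi\in\Delta_G$ and $x\in\mathcal K$, the inequalities $F(\pi)\ge\OPT-\epsilon$ and $\ip{\pi}{x}\le F(\pi)+\epsilon$ imply $\max_gx_g\le\OPT+\beta$. If not, take a sequence of counterexamples with $\epsilon\to0$, and pass to a subsequence on which the mixtures converge. The limit is optimal and hence regular, which contradicts Lemma~\ref{lem:limit}. The corollary follows from the last two guarantees of Theorem~\ref{thm:main}, applied with this $\epsilon$.
\end{proof}

\end{document}
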